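# How Fast Does a Majority Persuasion Cascade Forget? A Median-Reader Law for Regular Reading Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the persuasion cascade model of Xie, Zhong, Li, and Lui, each consumer reads a random number of the latest reviews, at most $N$, and may adopt the opinion they suggest. The cascade eventually forgets its initial ratings, but the known rate involves an unevaluated spectral gap. We bound this rate for binary ratings when persuaded consumers follow the majority of what they read, at any fixed persuasion strength in $(0,1)$. Our main result concerns *regular* reading distributions, under which the chance of reading twice as far does not increase along dyadic depths. If $m$ is the **median** number of reviews read, the mixing time is at most $\exp(O(m\log^2N))$. It is at least $\exp(\Omega(m/\log^2m))$ when intrinsic opinion is closely divided. The number of ratings needed for a correct verdict obeys similar bounds, which do not involve $N$. If $n$ reviews are read with probability proportional to $n^{-1-a}$, the mixing time is $\exp(O(\log^2N))$ for every $a>0$. For $0<a<1/2$, existing methods give only $\exp(O(N^{1-2a}))$. With evenly divided opinion, that larger bound is attained when the shorter readers rate honestly, so additional herding can speed up forgetting enormously.

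**Additional Key Words and Phrases:** Online rating systems, persuasion cascades, mixing time, heavy tails, Bramson–Kalikow model

## 1 INTRODUCTION

A product rating is useful only if it stops reflecting the accidents of its first few reviews. Xie, Zhong, Li, and Lui [20] modeled how such accidents propagate. A consumer reads some recent reviews and, with probability $\gamma$, reports the opinion they suggest instead of her own. They proved that for $\gamma<1$ the ratings have a limit that is unaffected by initial ratings or by finitely many fake ones.

Their bound on the number of ratings needed depends on the pseudo spectral gap of a chain with exponentially many states. Their simulations, in which consumers copy reviews proportionally, show little dependence on reading habits. When consumers follow the majority, reading habits become decisive. In both examples below, intrinsic opinion is evenly divided.

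*Example 1 (Equal attention).* Everyone reads the latest $N$ reviews. A majority in this window reproduces itself, and overturning it takes $\exp(\Theta(N))$ ratings.

*Example 2 (Unequal attention).* A consumer reads $n\le N$ reviews with probability proportional to $n^{-5/4}$. Most consumers read few reviews, but a fraction of order $N^{-1/4}$ read more than $N/2$. If only these long readers can be persuaded, they preserve an old majority for $\exp(\Omega(\sqrt N))$ ratings.

One might expect Example 2 to get worse when everyone can be persuaded. In fact the forgetting time falls to $\exp(O(\log^2N))$. This leads us to ask: *(1) Which feature of reading behavior determines how long a cascade remembers? (2) How many ratings, honest or fake, does a correct verdict require?* Our contributions, all for majority persuasion, are:

- We bound the mixing time for every reading distribution in terms of how quickly its tail halves (Theorem 1).
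- We bound the number of ratings needed for a correct verdict, allowing unbounded reading and adaptively placed fake ratings (Theorem 2).
- For regular reading distributions, we show that the logarithms of both quantities are at most the median number of reviews read, up to logarithmic factors. For closely divided opinion, we prove lower bounds that match up to such factors (Theorems 3 and 4).
- For power-law reading and evenly divided opinion, we locate a transition at Zipf's law. The mixing time is exponential on one side, $\exp(N^{1/2+o(1)})$ at the transition, and at most quasi-polynomial on the other side (Theorem 5).

Section 2 states the model. Section 3 gives bounds for arbitrary reading distributions, and Section 4 derives the median-reader law. Section 5 discusses related work. Section 6 contains the proofs, and Section 7 concludes.

## 2 MODEL ON PRODUCT RATINGS

### 2.1 Ratings Under Majority Persuasion

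We use the model of [20] with ratings $R_i\in\{-1,+1\}$. Section 4.3 treats more rating levels. Intrinsic opinions are independent with mean $\delta\in[-1,1]$.

Consumer $i$ reads the latest $N_i$ reviews, where the $N_i$ are independent and $\mathbb P[N_i=n]=\beta_n$ for $1\le n\le N$. With probability $\gamma\in(0,1)$ she posts the majority rating among them, breaking ties with a fair coin. Otherwise she posts her intrinsic opinion. Thus, with $\operatorname{sgn}0=0$,

$$
\mathbb E[R_i\mid \text{past}]=(1-\gamma)\delta+\gamma\sum_{n}\beta_n\operatorname{sgn}(R_{i-1}+\dots+R_{i-n}). \tag{1}
$$

The initial history $R_0,R_{-1},\dots$ has entries in $\{-1,0,+1\}$, where $0$ is a null review. Consumers who read nothing can be accounted for by lowering $\gamma$. We allow $N=\infty$ except in statements about the mixing time.

### 2.2 Reading Distributions

Write $T(u)=\mathbb P[N_i>u]$ for the tail and $m=\min\{n:T(n)\le 1/2\}$ for the median.

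**Definition 1.** For an integer $u\ge1$, the *halving point* $g(u)$ is the largest integer $s\in[1,u]$ with $T(s)\ge 2T(u)$. If there is none, $g(u)=1$. The *halving cost* up to $n$ is

$$
\Lambda(n)=\ln\frac{2n}{1-\gamma}+\sum_{j\ge0:\;2^j<n}\left\lceil\frac{2^j}{g(2^j)}\right\rceil\ln\frac{2g(2^j)}{1-\gamma}.
$$

The inequality $T(s)\ge2T(u)$ says that consumers with $s<N_i\le u$ are at least as numerous as those with $N_i>u$.

**Assumption 1 (Regular reading).** *The ratios $T(2^j)/T(2^{j-1})$, $j=0,1,\dots$, are non-increasing for as long as they are defined.*

Here $T(1/2)=1$. The assumption holds whenever the hazard rate is non-decreasing, which includes the discretized beta distributions in the experiments of [20]. It also holds for $N_i=\lceil V\rceil$ when $V\ge1/2$ and $\ln V$ has a log-concave density. This covers truncated log-normal and Pareto laws, whose mean can be vastly larger than their median. Only Theorem 4 uses Assumption 1.

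### 2.3 Misbehaving Ratings

**Definition 2.** An *$L$-attack* replaces at most $L$ ratings by values of the attacker's choice. Before each step, the attacker decides whether to act, using the ratings posted so far.

This includes the fixed-position attacks of [20].

### 2.4 Motivating Questions

We study two quantities, both defined in the absence of attacks.

1. The *mixing time* $t_{\rm mix}$ is the least $t$ such that, from every initial history, the law of the latest $N$ ratings after $t$ steps is within total variation distance $1/4$ of the stationary law.
2. For $\delta\ne0$, the *verdict* after $I$ ratings is *correct* if $R_1+\dots+R_I$ has the sign of $\delta$. The *number of ratings needed*, $I^*$, is the least positive integer such that, from every initial history and for each $I\ge I^*$, the verdict is correct with probability at least $3/4$.

The pseudo spectral gap satisfies $\nu_{ps}\ge1/(2t_{\rm mix})$ [16, Proposition 3.4]. Upper bounds on $t_{\rm mix}$ therefore control the unevaluated quantity in [20, Theorem 4].

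## 3 ANALYZING THE FORGETTING TIME

### 3.1 Bounding the Mixing Time

**Theorem 1.** *For every reading distribution with $N<\infty$, every $\gamma\in(0,1)$, and every $\delta$,*

$$
t_{\rm mix}\le 12\,e^{3\Lambda(N)}.
$$

**Remark:** All proofs are in Section 6. The idea is to grow a positive stretch of ratings out of a negative history. Once the stretch has length $u$, everyone who reads at most $u$ reviews sees a positive majority. Readers between $g(u)$ and $u$ then cancel the readers who still see the old history. The remaining readers form a cascade with no preferred sign. Although we know nothing about the mixing of this smaller cascade, symmetry and a ballot theorem show that it extends the stretch by $g(u)$ ratings with only polynomially small probability. Each doubling of the stretch takes about $u/g(u)$ such extensions.

### 3.2 The Verdict Under Misbehavior Attacks

**Theorem 2.** *Let $N\le\infty$ and $\delta\neq0$. Put*

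$$
h=(1-\gamma)|\delta|,\qquad n_\delta=\min\{n\ge1:\gamma T(n)\le h/2\},\qquad K=3e^{3\Lambda(n_\delta)}.
$$

*For every initial history, every $L$-attack, and every $I\ge 8K(L+1)/h$, the verdict after $I$ ratings is incorrect with probability at most*

$$
\exp\!\left(-\frac{Ih^2}{128K^2}\right).
$$

*In particular, $I^*\le 200K^2/h^2$.*

**Remark:** The bound involves the reading distribution only up to $n_\delta$. It also permits a positive fraction of fake ratings, of order $h/K$.

### 3.3 Lower Bounds

**Theorem 3.** *Suppose $\mathbb P[N_i\ge r]\ge\frac12+\eta$ for an integer $r\ge1$ and some $\eta>0$. Put $\epsilon=\gamma\eta$ and suppose $(1-\gamma)|\delta|\le\epsilon$.*

*(i) Both $t_{\rm mix}$ (if $N<\infty$) and $I^*$ (if $\delta\ne0$) are at least $\frac{\epsilon^2}{24}e^{r\epsilon^2/2}$.*

*(ii) Start from null reviews and condition on $R_1=-1$. With probability at least $\epsilon/2$, the average rating is negative at every time $t\le\frac{\epsilon^3}{6}e^{r\epsilon^2/2}$.*

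**Remark:** Part (ii) shows that slow convergence does not require an adversarial history. One unlucky first rating can cause it.

## 4 THE MEDIAN-READER LAW AND ITS IMPLICATIONS

### 4.1 Regular Reading Distributions

**Theorem 4 (Median-reader law).** *For each $\gamma\in(0,1)$ there are constants $c,C>0$ such that the following hold under Assumption 1.*

*(i) For every $\delta$,*

$$
\ln t_{\rm mix}\le C\,m\ln^2(2N)\quad\text{if }N<\infty,
$$

$$
\ln I^*\le C\,m\ln^2(2m)\ln^2(2/|\delta|)\quad\text{if }\delta\ne0.
$$

*(ii) If $|\delta|\le c/\ln(2m)$, then each of these two logarithms, when defined, is at least*

$$
\frac{c\,m}{\ln^2(2m)}-C .
$$

**Remark:** For a closely contested product, the number of ratings needed is exponential in the attention of the median consumer, up to the stated logarithmic factors. This remains true when the mean number of reviews read is infinite.

Some regularity is necessary. Take $\delta=0$, $\beta_1=3/5$, and $\beta_N=2/5$, so that $m=1$. From an all-negative history, the ratings stay below a stationary two-state Markov chain with negative mean until that chain has a nonnegative sum over $N$ consecutive steps. This takes $\exp(\Omega(N))$ ratings.

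### 4.2 Power-Law Reading Distributions

**Theorem 5.** *Fix $\gamma\in(0,1)$ and $a\in\mathbb R$, and let $\beta_n\propto n^{-1-a}$ for $1\le n\le N$. The constants below depend only on $a$ and $\gamma$.*

*(i) If $a>0$, then $\ln t_{\rm mix}=O(\ln^2N)$ for every $\delta$. For $\delta\ne0$, also $\ln I^*=O(\ln^2(2/|\delta|))$, uniformly in $N\le\infty$.*

*(ii) If $a=0$ and $\delta=0$, then $\ln t_{\rm mix}$ is $O(\sqrt N)$ and $\Omega(\sqrt N/\ln^2N)$.*

*(iii) If $a<0$ and $\delta=0$, then $\ln t_{\rm mix}=\Theta(N)$.*

Table 1 compares these bounds with the square-summability method described in Section 5.

**Table 1. Bounds on $\ln t_{\rm mix}$ for power-law reading ($\delta=0$)**

| Exponent | Mean read | Median read | Square-summability method | Theorem 5 |
|---|---|---|---|---|
| $a<0$ | $\Theta(N)$ | $\Theta(N)$ | $O(N)$ | $\Theta(N)$ |
| $a=0$ | $\Theta(N/\ln N)$ | $\Theta(\sqrt N)$ | $O(N/\ln^2N)$ | $N^{1/2+o(1)}$ |
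| $0<a<\frac12$ | $\Theta(N^{1-a})$ | $O(1)$ | $O(N^{1-2a})$ | $O(\ln^2N)$ |

**Corollary 1.** *In Theorem 5, let $0<a<1/2$ and $\delta=0$. If the consumers who read at most $N/2$ reviews instead always post their intrinsic opinions, then $\ln t_{\rm mix}=\Omega(N^{1-2a})$.*

**Remark:** Removing persuasion from all but a vanishing fraction of consumers slows the cascade from quasi-polynomial to stretched-exponential time. The modified cascade obeys the same bound $\gamma T(u)$ on the influence of ratings more than $u$ steps old. Hence no argument that uses only this bound can prove Theorem 5(i).

### 4.3 More Than Two Rating Levels

Let ratings lie in $\{1,\dots,M\}$ with intrinsic distribution $\boldsymbol\alpha$, and consider histories without null reviews. A persuaded consumer posts the median of the ratings she reads, choosing between the two middle values by a fair coin. Put $\delta_k=2\sum_{l>k}\alpha_l-1$ for $1\le k<M$.

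**Corollary 2.** *In this model, $t_{\rm mix}\le12(M-1)e^{3\Lambda(N)}$ if $N<\infty$. If $\delta:=\min_k|\delta_k|>0$ and $I$ is as in Theorem 2, then under any $L$-attack the sample median equals the intrinsic median with probability at least $1-(M-1)\exp(-Ih^2/(128K^2))$.*

## 5 RELATED WORK

The model and the question of how many ratings are needed come from Xie et al. [20]. Later work [21] obtains explicit rates when consumers respond linearly to an aggregate of past ratings. Acemoglu et al. [1] study the speed of Bayesian learning from reviews, and Baek et al. [2] study purchase decisions based on the newest reviews. These works do not bound the mixing time of majority persuasion.

With $\delta=0$, odd window lengths, and $N=\infty$, Equation (1) is the model of Bramson and Kalikow [4], who showed that it can have several stationary laws. Gallesco, Gallo, and Takahashi gave explicit parameters for this [6]. They also asked whether it can happen with polynomially decaying memory [7], a question we do not settle. Exponentially long escape times for a single majority window are known; see [19] for a recent treatment.

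To our knowledge, the strongest earlier tools for upper bounds come from the theory of chains with long memory. If two histories share their last $u$ ratings, the laws of the next rating differ by at most $\gamma T(u)$. For fixed $\gamma$ and $|\delta|\le1/2$, these tools give the following when applied over $N$ steps.

- Step-by-step coupling [5] gives $\ln t_{\rm mix}\le\ln N+O(\sum_{u\ge0}T(u))$. The sum is the *mean* number of reviews read.
- The square-summability method of Johansson and Öberg [13], developed in [8, 14], replaces this sum by $\sum_{u\ge0}T(u)^2$. For power laws with $a\ge1/2$, it gives polynomial bounds, which are better than ours.

Square summability is essentially the limit for general kernels, by the examples of Berger, Hoffman, and Sidoravicius [3]. Theorem 1 passes this limit by using the structure of the majority rule.

Our proof borrows monotone couplings [12, 18], the stationary ballot theorem [15], and Harris's inequality [11]. The "climbs" below are analogous to the bridges of Hammersley and Welsh [10]. Combining two one-sided positivity events by Harris's inequality appears in Peres's work on points of increase [17]. The martingale step in Theorem 2 follows Glynn and Ormoneit [9]. The new ingredient is the cancellation between groups of readers in Lemma 3 and its iteration across scales.

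## 6 PROOFS OF LEMMAS AND THEOREMS

We work with a slightly larger class of chains. A *majority chain* $(\mathbf w,h)$ has weights $w_1,\dots,w_n\ge0$ with $\sum_kw_k\le\gamma$ and a bias $h$ with $|h|\le1-\gamma$. It is driven by independent uniform variables $U_i$ on $[0,1]$:

$$
X_i=+1\iff U_i\le\frac{1+d_i}{2},\qquad d_i=h+\sum_{k=1}^nw_k\operatorname{sgn}(X_{i-1}+\dots+X_{i-k}). \tag{2}
$$

Otherwise $X_i=-1$. We call $d_i$ the *drift* and write $\bar w(u)=\sum_{k>u}w_k$. Equation (1) is the case $w_k=\gamma\beta_k$ and $h=(1-\gamma)\delta$.

The drift is non-decreasing in every past rating. Copies driven by the same $U_i$ therefore preserve the coordinatewise order of their histories. Reversing all signs and replacing $U_i$ by $1-U_i$ turns $(\mathbf w,h)$ into $(\mathbf w,-h)$ almost surely.

A finite $\pm1$ word is a *climb* if every nonempty prefix and every nonempty suffix has positive sum. A concatenation of climbs is a climb, and so is any word that dominates a climb coordinatewise.

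We use Harris's inequality [11] in the following form: if two events are both non-increasing in a countable family of independent real random variables, the probability of their intersection is at least the product of their probabilities.

**Lemma 1 (Ballot bound).** *Let $(Z_i)_{i\in\mathbb Z}$ be a stationary $\pm1$ sequence with mean $\mu$. For every $s$, all nonempty suffixes of $Z_1\dots Z_s$ have positive sum with probability at least $\mu$. The same holds for prefixes.*

**Proof.** Let $\sigma_s$ be the suffix probability. By stationarity, $\sigma_s$ is non-increasing in $s$. Put $S_k=Z_1+\dots+Z_k$ and $S_0=0$.

Since the steps are $\pm1$, $\max_{0\le k\le t}S_k$ equals the number of $k\in[1,t]$ at which $S_k$ exceeds all earlier values. This happens at $k$ with probability $\sigma_k$. Hence

$$
t\mu\le\mathbb E\max_{0\le k\le t}S_k=\sum_{k=1}^t\sigma_k .
$$

Dividing by $t$ and letting $t\to\infty$ gives $\sigma_s\ge\lim_k\sigma_k\ge\mu$. For prefixes, reverse time. □

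**Lemma 2.** *If $h\ge0$, Equation (2) has a stationary solution $(Z_i)_{i\in\mathbb Z}$ with $\mathbb EZ_1\ge h$. For every $s$, the word $Z_1\dots Z_s$ is a climb with probability at least $h^2$.*

**Proof.** Start from the all-positive history at time $-t$. By monotonicity, each coordinate decreases to a limit $Z_i$ as $t\to\infty$. The memory is finite, so the limit satisfies (2). The construction commutes with time shifts, so $Z$ is stationary. Each $Z_i$ is a non-increasing function of the uniforms.

Let $Z^+$ be the same construction with bias $0$, and let $Z^-$ be its counterpart from all-negative histories. Then $Z\ge Z^+\ge Z^-$, and $Z^-$ has the law of $-Z^+$. For each $k$, the function $f_k(z)=\operatorname{sgn}(z_0+\dots+z_{1-k})$ is odd and non-decreasing. Thus

$$
\mathbb Ef_k(Z^+)\ge\mathbb Ef_k(Z^-)=-\mathbb Ef_k(Z^+),
$$

so $\mathbb Ef_k(Z)\ge\mathbb Ef_k(Z^+)\ge0$. It follows that $\mathbb EZ_1=h+\sum_kw_k\mathbb Ef_k(Z)\ge h$.

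By Lemma 1, the prefix event and the suffix event each have probability at least $h$. Both are non-increasing in the uniforms, so Harris's inequality finishes the proof. □

**Lemma 3 (Extending a climb).** *Let $h\ge0$ and $1\le s\le u\le n$. Suppose that $s=1$ or $\bar w(s)\ge2\bar w(u)$. Fix any history in which all nonempty suffixes of the latest $u$ ratings have positive sum. Then the next $s$ ratings form a climb with probability at least*

$$
\left(\frac{1-\gamma}{2s}\right)^2 .
$$

**Proof.** Each rating is $+1$ with conditional probability at least $(1-\gamma)/2$. This settles $s=1$, so assume $\bar w(s)\ge2\bar w(u)$.

*Step 1: a small change of bias.* Replace $h$ by $h'=\max\{h,(1-\gamma)/s\}\le1-\gamma$. This multiplies each conditional probability of $+1$ by at most $1+1/s$ and does not increase any conditional probability of $-1$. The probability of each word of length $s$ therefore grows by a factor of at most $e<4$. It suffices to show that the chain $X$ with parameters $(\mathbf w,h')$ produces a climb with probability at least $h'^2$.

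*Step 2: comparison with the short readers.* Number the new ratings $X_1,\dots,X_s$. Let $Z$ be the stationary sequence of Lemma 2 for the weights $w_1,\dots,w_s$ and bias $h'$. Drive $X$ and $Z$ by the same uniforms at positive times, and use fresh uniforms for $Z$ at earlier times.

Suppose $Z_1\dots Z_s$ is a climb. We prove by induction that $X_i\ge Z_i$ for $1\le i\le s$. Assume this holds before time $i$, and consider the window of length $k$ that $X$ reads at time $i$.

- If $k<i$, the window contains only new ratings. Its sign is at least the corresponding sign for $Z$.
- If $i\le k\le u$, the window consists of $X_1,\dots,X_{i-1}$ and the latest $k-i+1$ old ratings. The new part has nonnegative sum, because it dominates a prefix of a climb. The old part has positive sum. The sign is therefore $+1$.
- If $k>u$, the sign is at least $-1$.

So every window with $k\le s$ contributes at least as much to the drift of $X$ as to that of $Z$. The remaining windows, which $Z$ lacks, contribute at least

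$$
\big(\bar w(s)-\bar w(u)\big)-\bar w(u)\ge0 .
$$

Hence the drift of $X$ is at least that of $Z$, and $X_i\ge Z_i$.

Thus $X_1\dots X_s$ is a climb whenever $Z_1\dots Z_s$ is. By Lemma 2, this has probability at least $h'^2$. □

Now run copies of (2) from all initial histories with the same uniforms. Let $\tau$ be the first time at which they all have the same latest $n$ ratings. They agree forever afterward.

**Lemma 4 (Coalescence).** *Let $n\le N$ be finite, let $w_k=\gamma\beta_k$ for $k\le n$, and let $|h|\le1-\gamma$. Then $\mathbb E\tau\le3e^{3\Lambda(n)}$.*

**Proof.** By symmetry, assume $h\ge0$. Let $X$ be the copy with the all-negative history, and put $J=\lceil\log_2n\rceil$. We construct an event for $X$ in three parts.

First, require $X_1=+1$. This has probability at least $(1-\gamma)/2$.

Second, for $j=0,\dots,J-1$, extend the current climb from length $u=2^j<n$ to length $2u$. Do so by appending $\lceil u/g(u)\rceil$ climbs of prescribed lengths, each at most $g(u)$. For a length $s$ with $2\le s\le g(u)$, we have $T(s)\ge2T(u)$, and hence

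$$
\bar w(s)=\gamma\big(T(s)-T(n)\big)\ge2\gamma\big(T(u)-T(n)\big)=2\bar w(u).
$$

Lemma 3 therefore applies to each appended piece, conditionally on all earlier ratings.

Third, append one more climb, of length $n$. Lemma 3 applies with $s=u=n$, since $2^J\ge n$ and $\bar w(n)=0$.

The event involves $\ell=2^J+n<3n$ steps. Multiplying the conditional probabilities shows that it has probability at least

$$
q=\frac{1-\gamma}{2}\,e^{-2\Lambda(n)} .
$$

On this event, every other copy $X'\ge X$ agrees with $X$ throughout the final climb. To see this, consider step $i$ of that climb and assume agreement at its earlier steps. Windows of length $k<i$ are identical in the two copies. A window of length $i\le k\le n$ has positive sum in $X$, since it joins a nonempty suffix of a climb to a prefix of a climb. It therefore has positive sum in $X'$ too. The drifts are equal, so the ratings are equal.

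Thus each block of $\ell$ uniforms merges all histories with probability at least $q$, independently of the other blocks. Consequently,

$$
\mathbb E\tau\le\frac{\ell}{q}\le3\cdot\frac{2n}{1-\gamma}\,e^{2\Lambda(n)}\le3e^{3\Lambda(n)}.\qquad\square
$$

**Proof of Theorem 1.** Apply Lemma 4 with $n=N$. Coalescence implies that the stationary law is unique. Coupling with a stationary copy bounds the total variation distance at time $t$ by $\mathbb P[\tau>t]\le\mathbb E\tau/(t+1)$. Hence $t_{\rm mix}\le4\mathbb E\tau$. □

**Proof of Theorem 2.** Assume $\delta>0$ and write $n=n_\delta$. Let $Y$ be the majority chain with weights $\gamma\beta_1,\dots,\gamma\beta_n$ and bias $h/2$, started from the all-negative history. Drive $R$ and $Y$ by the same uniforms, and force $Y_t=-1$ whenever the attacker acts. Windows longer than $n$ contribute at least $-\gamma T(n)\ge-h/2$ to the drift of $R$. By induction, $R_t\ge Y_t$ for all $t$.

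Without forced steps, $Y$ has stationary mean $\mu\ge h/2$ by Lemma 2, and $\mathbb E\tau\le K$ by Lemma 4. For this unforced chain and a state $x\in\{-1,+1\}^n$, define

$$
\phi(x)=\sum_{t\ge1}\big(\mathbb E_xY_t-\mu\big).
$$

By coupling, the series converges absolutely and

$$
|\phi(x)-\phi(x')|\le2\sum_{t\ge1}\mathbb P[\tau>t]\le2(K-1).
$$

Return to the forced chain, and let $x_t$ be its state at time $t$. Put

$$
D_t=Y_t-\mu+\phi(x_t)-\phi(x_{t-1}).
$$

Then $|D_t|\le2K$. At an honest step, the Markov property shows that $D_t$ has conditional mean zero. The attacker acts predictably, so the sum $W_I$ of $D_t$ over honest steps $t\le I$ is a martingale. Telescoping gives

$$
\sum_{t\le I}R_t\ge\sum_{t\le I}Y_t\ge\frac{Ih}{2}+W_I-2K(L+1)\ge\frac{Ih}{4}+W_I .
$$

Azuma's inequality yields $\mathbb P[W_I\le-Ih/4]\le\exp(-Ih^2/(128K^2))$. Taking $L=0$ gives $I^*\le\lceil128(\ln4)K^2/h^2\rceil\le200K^2/h^2$. □

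**Proof of Theorem 3.** Whenever all windows of length at least $r$ have negative sum, the drift in (1) is at most

$$
\epsilon-\gamma(\tfrac12+\eta)+\gamma(\tfrac12-\eta)=-\epsilon .
$$

For $i\in\mathbb Z$, let $\xi_i=+1$ if $U_i\le(1-\epsilon)/2$, and $\xi_i=-1$ otherwise. The $\xi_i$ are independent with mean $-\epsilon$, and $R_i\le\xi_i$ at every such step. By Hoeffding's inequality, the probability that some window of length at least $r$ ending at a given time has nonnegative $\xi$-sum is at most

$$
\sum_{k\ge r}e^{-k\epsilon^2/2}\le p:=3\epsilon^{-2}e^{-r\epsilon^2/2}.
$$

Here we used $\epsilon\le1/2$.

(i) Start from the all-negative history, so that $R_i\le\xi_i$ for $i\le0$. With probability at least $1-(t+1)p$, every window of length at least $r$ ending in $[0,t]$ has negative $\xi$-sum. On this event, induction gives $R_i\le\xi_i$ for all $i\le t$. In particular, the latest $r$ ratings at time $t$ have negative sum. The symmetric statement holds from the all-positive history.

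At $t=t_{\rm mix}$, the laws from these two histories are within total variation distance $1/2$. Hence $1-2(t+1)p\le1/2$, that is, $(t+1)p\ge1/4$.

For $t=I^*$, assume $\delta>0$. Since $\mathbb P[\xi_1+\dots+\xi_t\le0]\ge1/2$, the verdict from the all-negative history is incorrect with probability at least $1/2-(t+1)p$. Again $(t+1)p\ge1/4$.

In both cases $t\ge1$, so $t\ge1/(8p)$, as claimed.

(ii) Put $t=\lfloor\epsilon/(2p)\rfloor$. We may assume $t\ge2$. By Lemma 1 applied to $-\xi$, all nonempty prefixes of $\xi_2\dots\xi_t$ have negative sum with probability at least $\epsilon$. With probability at least $1-tp\ge1-\epsilon/2$, all windows of length at least $r$ inside $[2,t]$ have negative $\xi$-sum. Both events hold with probability at least $\epsilon/2$.

On their intersection, induction gives $R_i\le\xi_i$ for $2\le i\le t$. Indeed, a window of length at least $r$ read at time $i$ either lies inside $[2,i-1]$ or has sum $R_1+\dots+R_{i-1}$. In both cases its sum is negative. All running sums up to time $t$ are therefore negative. □

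**Proof of Theorem 4.** Put $k=\lceil\log_2m\rceil$, so that $T(2^k)\le1/2$.

(i) The first $k+1$ ratios in Assumption 1 have product $T(2^k)$. Any later $k+1$ consecutive ratios have no larger product. Hence

$$
T(2^j)\le\tfrac12\,T(2^{j-k-1})\qquad\text{for all }j\ge k, \tag{3}
$$

where the case $T(2^j)=0$ is trivial. It follows that $g(2^j)\ge2^{j-k-1}$ for $j>k$. Since $g\ge1$, we obtain $\lceil2^j/g(2^j)\rceil\le2^{k+1}\le4m$ for every $j\ge0$. Therefore

$$
\Lambda(n)\le4m\log_2(4n)\ln\frac{2n}{1-\gamma}. \tag{4}
$$

Theorem 1 now gives the bound on $t_{\rm mix}$.

Iterating (3) gives $T(2^{i(k+1)-1})\le2^{-i}$. Taking $i=\lceil\log_2(2/h)\rceil$, with $h=(1-\gamma)|\delta|$, shows that $\ln(2n_\delta)=O(\ln(2m)\ln(2/|\delta|))$. Theorem 2 and (4) give the bound on $I^*$.

(ii) The case $m=1$ is covered by enlarging $C$. Let $m\ge2$, so that $k\ge1$ and $T(2^{k-1})>1/2$. Put $b_j=-\log_2T(2^j)$ for $-1\le j\le k-1$. Then $b_{-1}=0$ and $b_{k-1}<1$.

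By Assumption 1, the $k$ increments of this sequence are non-decreasing. The last is at least their average, so $b_{k-2}\le1-1/k$. Hence

$$
T(2^{k-2})\ge\tfrac12\,2^{1/k}\ge\frac12+\frac1{3k}.
$$

Apply Theorem 3 with $r=\lfloor2^{k-2}\rfloor+1>m/4$ and $\eta=1/(3k)$. Its condition on $\delta$ holds when $c$ is small enough. Both logarithms are then at least

$$
\frac{\gamma^2m}{72k^2}-\ln\frac{216k^2}{\gamma^2}.
$$

Since $\ln k=o(m/k^2)$, this is at least $cm/\ln^2(2m)-C$ for suitable constants. □

**Proof of Theorem 5.** For $b\ge2$, the quantity $\ln(bs)/s$ is non-increasing over integers $s\ge1$. Thus, for any integer $1\le s\le g(u)$,

$$
\left\lceil\frac u{g(u)}\right\rceil\ln\frac{2g(u)}{1-\gamma}\le\frac{2u}{s}\ln\frac{2s}{1-\gamma}. \tag{5}
$$

(i) Let $A=\sum_{n\le N}n^{-1-a}\ge1$. Choose $B\ge2$ with $B^a\ge2^{1+a}/a$. For $B\le u<N$ and $s=\lfloor u/B\rfloor$,

$$
T(s)-T(u)\ge\frac1A\sum_{s<n\le2s}n^{-1-a}\ge\frac{2^{-1-a}s^{-a}}{A}\ge\frac{u^{-a}}{aA}\ge T(u).
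$$

Hence $u/g(u)\le2B$ for all $u<N$, and $\Lambda(n)=O(\ln^2(2n))$ for finite $n\le N$. Also $T(u)\le u^{-a}/a$, so $n_\delta=O(|\delta|^{-1/a})$. Theorems 1 and 2 give the claims.

(ii) Write $H_n=\sum_{k\le n}1/k$. The condition $T(s)\ge2T(u)$ reads $H_u-H_s\ge H_N-H_u$. We have $H_u-H_s\ge\ln(u/(2s))$ and $H_N-H_u\le\ln(N/u)$. Therefore

$$
g(u)\ge\max\{1,\lfloor u^2/(2N)\rfloor\}.
$$

By (5), the dyadic values $u\le2\sqrt N$ contribute $O(\sqrt N)$ to $\Lambda(N)$. For each $i\ge1$, the dyadic value in $(2^i\sqrt N,2^{i+1}\sqrt N]$ contributes $O(i2^{-i}\sqrt N)$. So $\Lambda(N)=O(\sqrt N)$, and Theorem 1 gives the upper bound.

For the lower bound, take $N$ large and $r=\lfloor e^{-2}\sqrt N\rfloor$. Then

$$
\mathbb P[N_i<r]\le\frac{1+\ln r}{\ln N}\le\frac12-\frac1{\ln N}.
$$

Apply Theorem 3 with $\eta=1/\ln N$.

(iii) Taking $s=1$ in (5) gives $\Lambda(N)=O(N)$, so Theorem 1 gives the upper bound. Since $\sum_{n\le r}n^{-1-a}=\Theta(r^{|a|})$, there is an $r=\Theta(N)$ with $\mathbb P[N_i\ge r]\ge3/4$. Theorem 3 gives the lower bound. □

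**Proof of Corollary 1.** The modified cascade satisfies (1) with persuasion strength $\gamma'=\gamma T(N/2)=\Theta(N^{-a})$ and a reading distribution supported above $N/2$. Apply Theorem 3 with $r=\lfloor N/2\rfloor+1$ and $\eta=1/2$. This gives $\ln t_{\rm mix}\ge\Omega(N^{1-2a})-O(\ln N)$. □

**Proof of Corollary 2.** Let $R_i^{(k)}=+1$ if $R_i>k$, and $R_i^{(k)}=-1$ otherwise. The randomized median of a window exceeds $k$ with probability $1$, $1/2$, or $0$, according as the window sum of $R^{(k)}$ is positive, zero, or negative. So $R^{(k)}$ satisfies (1) with mean intrinsic opinion $\delta_k$.

The probabilities $p_{i,k}=\mathbb P[R_i>k\mid\text{past}]$ are non-increasing in $k$. Setting $R_i=1+\#\{k:U_i\le p_{i,k}\}$ therefore realizes the model and drives every $R^{(k)}$ by (2). The full chain coalesces once all $M-1$ binary chains have coalesced. Lemma 4 bounds its expected coalescence time by $3(M-1)e^{3\Lambda(N)}$, which gives the mixing bound.

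If all $M-1$ binary verdicts are correct, the sample median equals the intrinsic median. Theorem 2 and a union bound finish the proof. □

## 7 CONCLUSION

Under majority persuasion and regular reading behavior, the median consumer determines how long a closely contested product remembers its past, up to logarithmic factors in the exponent. A heavy tail of diligent readers could lock in a verdict on its own, but persuadable consumers with shorter attention cancel its effect scale by scale.

Two limitations remain. For power laws with $0<a<1/2$, we have placed the mixing time only between the trivial bound $N$ and $N^{O(\log N)}$, and we do not know whether it is polynomial. Our upper bounds also use the symmetry and the sharp threshold of the majority rule, so they do not cover arbitrary persuasion functions.
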